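# Convergence of Reinforcement Learning with Value Function Interpolation by a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of (Szepesvári, 2001), on the almost sure convergence of reinforcement learning with interpolated value functions. One induction bounds the limiting error in terms of the error at an arbitrary time, and this bound yields boundedness and convergence together. No rescaling lemma, separate stability argument or sequence of epochs is needed. Convergence of interpolative Q-learning in general state spaces is derived as an application.

## 1. Introduction

Value iteration remains convergent when every backup is followed by a sup-norm non-expansion (Gordon, 1995; Tsitsiklis & Van Roy, 1996). In (Szepesvári, 2001, Theorem 4.1) this fact was carried over to asynchronous learning algorithms, provided that the non-expansion interpolates. The resulting variant of Q-learning was developed further in (Szepesvári & Smart, 2004). The original proof derives an error recursion of the form

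$$\delta_{t+1}\le G_t\delta_t+(1-G_t)\,\gamma(\|\delta_t\|+\varepsilon_t),\qquad \varepsilon_t\to0,$$

and then quotes Lemma 26 of (Szepesvári & Littman, 1999) to conclude that $\delta_t\to0$. The difficulty lies in this last step: the components move at unrelated speeds, and the error is not known in advance to be bounded.

One line of work, going back to (Jaakkola et al., 1994), handles such recursions by rescaling. It treats the unperturbed process, proves a rescaling lemma for homogeneous processes, and then restores the perturbation (see Szepesvári, 1998, Sections 3.2–3.4). The quoted lemma belongs to this line. Persistent perturbations were considered in (Szita et al., 2002).

A second line starts with (Tsitsiklis, 1994). Boundedness is proved first. An outer induction then produces epochs with shrinking error bounds, and an inner induction compares the error with a linear recursion during each epoch. Theorem 5.1 of (Sayin et al., 2020) adapts this argument to perturbed inequalities like the one above, assuming bounded iterates. In (Wainwright, 2019) a single sandwich bound replaces the epochs, but all components must share one step size, which excludes the present setting.

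Our proof is closest to the inner induction of Tsitsiklis, from which it takes the shape of the comparison sequence. The change is to start this sequence from the actual error at an *arbitrary* time, raised by a constant that absorbs all later perturbations. The induction hypothesis then supplies the norm bound needed for its own next step. The boundedness proof, the outer induction, the slack parameters and the choice of sufficiently late times all disappear. The comparison with a frozen process and the reduction to the basis points are due to (Szepesvári & Littman, 1999) and (Szepesvári, 2001), respectively, and we reprove what we use of both. Concluding from $L\le\gamma L$ for a limit superior $L$ is a standard device.

Section 2 fixes the notation and Section 3 states the algorithm and the hypotheses. The whole proof of the main theorem consists of Proposition 2.1 and Section 4.1. The rest of Section 4 records the theorem and some consequences, and Section 5 concludes.

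## 2. Definitions

### 2.1 Value Functions

Let $B(\mathcal X)$ be the space of bounded real functions on a set $\mathcal X$, with the supremum norm $\|\cdot\|$. Operations on functions and inequalities between them are pointwise. We fix $0<\gamma<1$ and a $\gamma$-contraction $T$ of $B(\mathcal X)$, such as the value operator of a discounted Markov decision process. Its fixed point is $V^*$.

### 2.2 Interpolative Function Approximation

Fix a set of basis points $S=\{x_1,\dots,x_n\}\subseteq\mathcal X$ and put $\mathcal PV=(V(x_1),\dots,V(x_n))$. An *interpolative non-expansion* is a map $\mathcal G=\mathcal E\mathcal P$, where $\mathcal E:\mathbb R^n\to B(\mathcal X)$, such that

$$\mathcal P\mathcal E=\mathrm{id},\qquad \|\mathcal GU-\mathcal GV\|\le\|U-V\|\quad\text{for all }U,V.$$

Linearity is not assumed. We write $\hat V^*$ for the fixed point of the contraction $\mathcal GT$.

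**Proposition 2.1.** *Every $U\in B(\mathcal X)$ agrees with $\mathcal GU$ on $S$. If $U$ and $V$ lie in the range of $\mathcal G$, then*

$$\|U-V\|=\max_S|U-V|.\tag{1}$$

*Proof.* We have $\mathcal P\mathcal G=\mathcal P$. This is the first claim, and it implies that $\mathcal G$ fixes its range. For the second claim, let $W$ equal $U$ on $S$ and $V$ elsewhere. Then $\mathcal GW=\mathcal GU=U$, so

$$\|U-V\|=\|\mathcal GW-\mathcal GV\|\le\|W-V\|=\max_S|U-V|\le\|U-V\|.\qquad\square$$

## 3. The RLI Algorithm

Let $\mathcal T_t:B(\mathcal X)\times B(\mathcal X)\to B(\mathcal X)$ be random operators. Starting from $V_0,U_0\in B(\mathcal X)$, reinforcement learning with interpolation (RLI) and its *frozen* version are

$$V_{t+1}=\mathcal G\mathcal T_t(V_t,V_t),\qquad U_{t+1}=\mathcal G\mathcal T_t(U_t,\hat V^*).$$

The hypotheses are those of (Szepesvári, 2001, Theorem 4.1). There are random functions $F_t,G_t$ and random numbers $\lambda_t\ge0$ such that the following hold with probability one (w.p.1).

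**(A1)** $\|U_t-\hat V^*\|\to0$ and $\lambda_t\to0$.

**(A2)** For all $t$ and all $U,U',V,V'\in B(\mathcal X)$,

$$|\mathcal T_t(U,V)-\mathcal T_t(U',V)|\le G_t\,|U-U'|,$$

$$|\mathcal T_t(U,V)-\mathcal T_t(U,V')|\le F_t\,(\|V-V'\|+\lambda_t).$$

**(A3)** On $S$, we have $0\le G_t\le1$ and $0\le F_t\le\gamma(1-G_t)$.

**(A4)** For every $\tau\ge1$, $\max_S\prod_{k=\tau}^{t}G_k\to0$ as $t\to\infty$.

The quantifier in (A4) is spelled out in Section 4.1 of that paper and left implicit in the statement of its theorem.

## 4. Results

### 4.1 Convergence Analysis

Fix a sample path on which (A1)–(A4) hold. Put

$$\delta_t=|V_t-U_t|,\qquad \varepsilon_t=\|U_t-\hat V^*\|+\lambda_t,\qquad c_\tau=\frac{\gamma}{1-\gamma}\sup_{t\ge\tau}\varepsilon_t .$$

By (A1), the numbers $c_\tau$ are finite and tend to zero. By (1), $\|\delta_t\|=\max_S\delta_t$ for $t\ge1$. Since $\mathcal G$ changes no value on $S$, (A2) and (A3) give, on $S$,

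$$
\begin{aligned}
\delta_{t+1}&=|\mathcal T_t(V_t,V_t)-\mathcal T_t(U_t,\hat V^*)|\\
&\le G_t\delta_t+F_t(\|V_t-\hat V^*\|+\lambda_t)\\
&\le G_t\delta_t+(1-G_t)\,\gamma(\|\delta_t\|+\varepsilon_t).
\end{aligned}\tag{2}
$$

Take any $\tau\ge1$, and write $d=\|\delta_\tau\|$ and $m=\gamma d+c_\tau$. We claim that for all $t\ge\tau$,

$$\delta_t\le m+(1-\gamma)\,d\prod_{k=\tau}^{t-1}G_k\qquad\text{on }S.\tag{3}$$

At $t=\tau$ the right side is $d+c_\tau$, so (3) holds. Suppose that it holds at $t$. The product is at most one, so $\|\delta_t\|\le d+c_\tau$, and hence

$$\gamma(\|\delta_t\|+\varepsilon_t)\le\gamma(d+c_\tau)+(1-\gamma)c_\tau=m.$$

Now (2) gives $\delta_{t+1}-m\le G_t(\delta_t-m)$ on $S$. As $G_t\ge0$, this proves (3) at $t+1$.

Letting $t\to\infty$ in (3) and using (A4), we obtain

$$L:=\limsup_{t\to\infty}\|\delta_t\|\le\gamma\|\delta_\tau\|+c_\tau\qquad\text{for every }\tau\ge1.\tag{4}$$

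Thus $L$ is finite, and letting $\tau\to\infty$ gives $L\le\gamma L$. So $L=0$, and $\|V_t-\hat V^*\|\le\|\delta_t\|+\varepsilon_t\to0$. $\square$

### 4.2 The Main Theorem

We have proved the following.

**Theorem 4.1** (Szepesvári, 2001)**.** *If $\mathcal G$ is an interpolative non-expansion and (A1)–(A4) hold w.p.1, then the iterates $V_{t+1}=\mathcal G\mathcal T_t(V_t,V_t)$ converge to $\hat V^*$ in the supremum norm w.p.1.*

The proof works on each path separately, so it may be started at a path-dependent time. It also never uses the equation $\hat V^*=\mathcal GT\hat V^*$. Any bounded function whose frozen process converges to that same function can play the role of $\hat V^*$.

For completeness we include the accompanying performance bound (Gordon, 1995; Szepesvári, 2001). The equality sign printed in the latter should be an inequality.

**Theorem 4.2.** $\displaystyle\|\hat V^*-V^*\|\le\frac{2}{1-\gamma}\inf_{v\in\mathbb R^n}\|\mathcal Ev-V^*\|.$

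*Proof.* For $W=\mathcal Ev$ we have $\mathcal GW=W$. Therefore

$$
\begin{aligned}
\|\hat V^*-V^*\|&\le\|\mathcal GT\hat V^*-\mathcal GTV^*\|+\|\mathcal GV^*-\mathcal GW\|+\|W-V^*\|\\
&\le\gamma\|\hat V^*-V^*\|+2\|W-V^*\|.\qquad\square
\end{aligned}
$$

### 4.3 Interpolative Q-learning

We next verify the hypotheses for the principal application in (Szepesvári, 2001). The domain is now $\mathcal X\times\mathcal A$, with $\mathcal A$ finite. The basis points are pairs $(x_i,a_i)$, and the functions $\mathcal E\theta$ are assumed measurable.

Let a fixed policy with $\pi(a|x)>0$ generate states $X_t$, actions $A_t$ and integrable rewards $R_t$. Assume that $(X_t)$ is stationary and has a unique invariant law $\mu$. The chain $(X_t,A_t,R_t,X_{t+1})$ then also has a unique invariant law, since such a law is determined by its last marginal, which must be $\mu$. We use the ergodic theorem in the following form (Douc et al., 2018, Chapter 5): *along a stationary Markov chain with a unique invariant law, the time averages of an integrable function converge to its mean w.p.1.*

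Let $s_i>0$ be bounded measurable smoothing functions on $\mathcal X$. Choose $\eta>0$ so that every set $C_i=\{s_i>\eta\}$ has $\mu(C_i)>0$. With $\chi$ denoting an indicator, define

$$n_{t,i}=1+\sum_{k=0}^t\chi(X_k\in C_i),\qquad w_{t,i}=s_i(X_t)\,\chi(X_t\in C_i,\ A_t=a_i),\qquad \beta_{t,i}=\frac{w_{t,i}}{n_{t,i}}.$$

Writing $Y_t(Q)=R_t+\gamma\max_bQ(X_{t+1},b)$, the algorithm is

$$\theta_{t+1,i}=(1-\beta_{t,i})\theta_{t,i}+\beta_{t,i}Y_t(\mathcal E\theta_t).\tag{5}$$

The maps $\mathcal E$ and $\mathcal G$ have the same range, so $\mathcal E$ is an isometry for the maximum norm by (1). Hence

$$(H\theta)_i=\frac{E[w_{0,i}\,Y_0(\mathcal E\theta)]}{E[w_{0,i}]}\tag{6}$$

defines a $\gamma$-contraction of $\mathbb R^n$. Let $\theta^*$ be its fixed point.

Fix $i$ and drop it from $n_{t,i}$, $w_{t,i}$ and $\beta_{t,i}$. W.p.1, $n_t/t\to\mu(C_i)$, so $\beta_t\to0$. Suppose that the time averages of a real sequence $\zeta_t$ have a nonzero limit. Then $z_t=n_t^{-1}\sum_{k\le t}\zeta_k$ has a finite limit of the same sign, and the usual summation by parts gives

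$$\sum_{k=r}^t\frac{\zeta_k}{n_k}=z_t-z_{r-1}+\sum_{k=r}^tz_{k-1}\frac{n_k-n_{k-1}}{n_k}.\tag{7}$$

The nonzero fractions in the last sum run through a tail of the harmonic series. So $\sum_k\zeta_k/n_k$ diverges to infinity with that sign. Taking $\zeta_t=w_t$ shows that $\sum_t\beta_t=\infty$ w.p.1.

Now consider the frozen component $u_{t+1}=(1-\beta_t)u_t+\beta_tY_t(\mathcal E\theta^*)$. For rational $h>\theta_i^*$, the sequence $\zeta_t=w_t(Y_t(\mathcal E\theta^*)-h)$ has negative mean by (6). Once $\beta_t\le1$, the difference $v_t=u_t-h$ satisfies

$$v_{t+1}=(1-\beta_t)v_t+\zeta_t/n_t\le\max(v_t,0)+\zeta_t/n_t.$$

Since $\sum_t\zeta_t/n_t=-\infty$, we have $v_t\le0$ infinitely often. The last time $r\le t$ with $v_r\le0$ therefore tends to infinity with $t$. As $z_k$ is eventually negative, (7) gives, for large $t$,

$$v_{t+1}\le\sum_{k=r}^t\zeta_k/n_k\le z_t-z_{r-1}\to0.$$

Thus $\limsup u_t\le\theta_i^*$ w.p.1. Reversing signs gives the matching lower bound, so $u_t\to\theta_i^*$ w.p.1.

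Finally, regard $\beta_t$ as the function equal to $\beta_{t,i}$ at $(x_i,a_i)$ and zero elsewhere. Set

$$\mathcal T_t(Q,Q')=(1-\beta_t)Q+\beta_tY_t(Q'),\qquad G_t=1-\beta_t,\qquad F_t=\gamma\beta_t,\qquad\lambda_t=0.$$

Start at a time after which all $\beta_{t,i}\le1$. Conditions (A2) and (A3) are immediate, and (A4) follows from $\sum_t\beta_{t,i}=\infty$. Convergence of the frozen components and (1) give (A1), with $\mathcal E\theta^*$ in the role of $\hat V^*$. Theorem 4.1 and the remarks after it yield:

**Theorem 4.3.** *Under the assumptions of this subsection, the iterates (5) satisfy $\theta_t\to\theta^*$ and $\|\mathcal E\theta_t-\mathcal E\theta^*\|\to0$ w.p.1.*

In (6) a state $x$ has weight proportional to $s_i(x)\chi(x\in C_i)\pi(a_i|x)$ relative to $\mu$. Equation 18 of (Szepesvári, 2001) omits the last two factors. They are needed because the algorithm updates component $i$ only when $X_t\in C_i$ and $A_t=a_i$.

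### 4.4 Relaxing the Non-expansion Requirement

Following (Tsitsiklis & Van Roy, 1996) and (Szepesvári, 2001, Section 4.6), suppose only that the interpolative map $\mathcal G$ is Lipschitz with constant $\kappa$, where $1\le\kappa<1/\gamma$. The proof of Proposition 2.1 then gives $\|\delta_t\|\le\kappa\max_S\delta_t$ for $t\ge1$. So (2) holds with $\kappa\gamma$ in place of $\gamma$ and $\max_S\delta_t$ in place of $\|\delta_t\|$, and the same induction proves convergence.

The endpoint $\kappa=1/\gamma$ must be excluded. Take $\mathcal X=\{1,2\}$, $S=\{1\}$, $\mathcal E\theta=(\theta,\theta/\gamma)$ and $\mathcal T_t(U,V)=TV\equiv-\gamma V(2)$. Then (A1)–(A4) hold with $\hat V^*=0$, $G_t=0$, $F_t=\gamma$ and $\lambda_t=0$. Yet $V_0=\mathcal E1$ gives $V_t=(-1)^tV_0$.

## 5. Conclusion

The convergence theorem for RLI follows from the single estimate (3), with no added hypothesis and no appeal to stochastic approximation theory. The argument does not even need $S$ to be finite, provided that maxima over $S$ are read as suprema. Probability enters only when (A1)–(A4) are checked for a particular algorithm. Our check for Q-learning uses a fixed exploration policy, and so does not address the question about changing policies raised in (Szepesvári, 2001).
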